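\documentclass[aps,pre,onecolumn,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Der}{\mathcal{D}}
\newcommand{\Uloc}{\mathcal{U}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}

\title{Only Harmonic and Exponential Traps Can Keep Hidden Forcing Dark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hidden force can hold a system out of equilibrium while the observed coordinate remains exactly time-reversible. The standard examples are linear and Gaussian, and it has recently been argued that a trapped particle admits no others. We determine all confining potentials in which this \emph{dark} regime occurs, for an overdamped coordinate with thermal noise and an autonomous additive driver. The driver is subject only to a moment bound. It may be non-Gaussian, non-Markovian, irreversible, and of any strength. We prove that a dark driver exists if and only if the trap is harmonic or exponential, that is, $V''''=\kappa^2V''$ for some $\kappa\ge0$. In every other trap, every fluctuating driver in this class leaves an arrow of time in the observed trajectory. The exponential family refutes the proposed uniqueness of the linear Gaussian case: a run-and-tumble particle with speed $v$ and diffusivity $D$ in a potential proportional to $\cosh(vx/D)$ is exactly reversible at every tumbling rate and trap strength. We also list all drivers that are \emph{perfectly} dark, meaning that the observed process has the law of an equilibrium Langevin equation. They are an Ornstein--Uhlenbeck family and the ground-state processes of the Lipkin--Meshkov--Glick spin model. In both, every relaxation rate of the driver is also a relaxation rate of the observed process, which is an exact form of timescale coalescence.
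\end{abstract}
\maketitle

\section{Introduction}

A record that looks like equilibrium need not come from an equilibrium system. Slow unresolved forcing is a basic ingredient of stochastic climate models \cite{Hasselmann1976} and of active matter \cite{Fodor2016}, and usually only the forced coordinate is measured. Two kinds of evidence can reveal the forcing. The record may have memory that an unforced Langevin equation cannot produce, or it may distinguish the two directions of time \cite{RoldanParrondo2010}. To interpret a negative result, one has to know when forcing can suppress this evidence exactly.

For linear Gaussian systems the question is well understood. A scalar stationary Gaussian process is always reversible \cite{Weiss1975,Lucente2022}, so only memory is available. Bi, Zhang, and Calhoun \cite{BiZhangCalhoun2026} showed that forcing of strength $\lambda$ moves an AR$(1)$ process a Kullback--Leibler distance of order $\lambda^4$ from the best nearby one-pole model. The coefficient vanishes when the hidden and intrinsic timescales coalesce, a regime they called dark. A second observed channel can remove this degeneracy \cite{BiCalhoun2026}. Nonlinear and non-Gaussian systems were left outside the claims of Ref.~\cite{BiZhangCalhoun2026}.

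Nonlinear traps have mostly been studied one driver at a time. An active Ornstein--Uhlenbeck particle is reversible in a harmonic trap, and simulations find it irreversible in a quartic double well \cite{Dabelow2021}. Without thermal noise, that model is reversible only for quadratic potentials \cite{Bonilla2019}. Knight and Pruessner \cite{KnightPruessner2026}, building on Ref.~\cite{KnightKaveh2026}, expanded the observed entropy production for a general driver and potential. They concluded that the Ornstein--Uhlenbeck driver in a harmonic trap is the only nontrivial pair for which it vanishes.

Here we solve the classification problem without an expansion in the forcing and without a model for the driver. Exactly two families of traps admit a dark driver: harmonic and exponential (Theorem~\ref{thm:main}). For the second family we construct dark drivers explicitly (Theorem~\ref{thm:spin}). The simplest is ordinary telegraph noise, which is a counterexample to the uniqueness just described. We then find every pair of trap and driver for which memory disappears as well (Theorem~\ref{thm:perfect}). The coalescence of Ref.~\cite{BiZhangCalhoun2026} appears as the weak-coupling end of one branch of this list.

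\section{Driven Model and Reversal Mechanism}

The observed coordinate obeys
\begin{equation}
dX_t=[f(X_t)+F_t]\,dt+dW_t,\qquad f=-V',
\label{eq:model}
\end{equation}
where $V\in C^2(\R)$ and $V(x)\to\infty$ as $|x|\to\infty$. Units are chosen so that the diffusivity is $D=1/2$. The driver $F$ is a measurable stationary process independent of the Brownian motion $W$. We consider steady states: $(X,F)$ is stationary, and the increments of $W$ after time $0$ are independent of $(X_0,F)$. If $\inf V''>0$, solutions with the same inputs contract exponentially, so the steady state is unique.

We call $F$ \emph{regular} if for every $R>0$ there is $M<\infty$ such that
\begin{equation}
\E\Bigl[e^{R|F_s|}\prod_{i=1}^n\frac{(F_{t_i}-F_{s_i})^2}{t_i-s_i}\Bigr]\le M^{n+1}
\label{eq:regular}
\end{equation}
for all $n\ge0$, all $s\in[0,1]$, and all nonoverlapping intervals $[s_i,t_i]\subset[0,1]$. This asks for light tails and for increments no rougher than those of a diffusion or a jump process. It holds for Ornstein--Uhlenbeck, active Brownian, and run-and-tumble drivers, for all finite-state hidden Markov drivers, and for Lipschitz functions of finitely many independent such processes (Appendix~\ref{app:regular}).

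A driver is \emph{frozen} if $F_t=F_0$ almost surely for every $t$. Such a driver only tilts the potential. A driver that is not frozen is called
\begin{itemize}
\item \emph{dark} if $(X_t)$ and $(X_{-t})$ have the same law;
\item \emph{perfectly dark} if $X$ has the law of a stationary solution of $dX=-V_{\rm eff}'(X)\,dt+dW$ for some $V_{\rm eff}\in C^2(\R)$.
\end{itemize}
Perfect darkness implies darkness. It means that no test on a record of any length can separate the driven system from an equilibrium one with unknown potential.

The constraint that darkness places on the trap can be seen from one short excursion. Up to boundary terms and reversal-invariant factors, the weight of a path $z$ is an average of $\exp\int F[\dot z-f(z)]\,dt$. The weight of its reverse is an average of $\exp\int G[-\dot z-f(z)]\,dt$, where $G$ is the reversed driver. Let $z$ jump to a level $x$, stay for a short time, and return. The two jumps measure an increment of the driver, and the stay measures $f(x)$. Equating the weights gives
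\begin{equation}
f''(x)=\int e^{\alpha x}\,\sigma(d\alpha)
\label{eq:sigma}
\end{equation}
for a finite signed measure $\sigma$. Each exponent $\alpha\ne0$ in the force must be supplied by a jump of the driver. For $\alpha>0$ this jump lowers $F$ in the forward description and raises $G$ in the backward one. Repeated excursions show that the two descriptions are compatible with only one jump size.

\section{Two-Trap Law}

\begin{theorem}
\label{thm:main}
Equation~\eqref{eq:model} has a steady state with a regular dark driver if and only if, up to an additive constant, $V$ is harmonic,
\begin{equation}
V(x)=\tfrac12\gamma(x-x_0)^2,\qquad\gamma>0,
\label{eq:harmonic}
\end{equation}
or exponential,
\begin{equation}
V(x)=V_0(x)-cx,\qquad V_0(x)=\frac{ae^{\kappa x}+be^{-\kappa x}}{\kappa},\qquad\kappa>0,\quad a,b\ge0.
\label{eq:exponential}
\end{equation}
In the exponential case, each increment of a regular dark driver lies almost surely in $(\kappa/2)\Z$.
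\end{theorem}

Necessity is proved in Appendices~\ref{app:identity}--\ref{app:main}. In a harmonic trap, any regular Gaussian driver that is not frozen is dark, because $X$ is then Gaussian. Sufficiency for exponential traps is Theorem~\ref{thm:spin}.

The family~\eqref{eq:exponential} consists of tilted hyperbolic cosines and of exponential walls under a constant load. The theorem therefore excludes every multi-well potential, every anharmonic polynomial, and every nonanalytic potential. In such a trap, reversibility of $X$ certifies that no regular fluctuating driver is present, and no tuning of the driver's law can avoid this conclusion.

\section{Exact Dark States in Exponential Traps}

Fix a trap~\eqref{eq:exponential}. Choose $n\ge1$, rates $r_1,\dots,r_n>0$, and $m\in\R$, with $m>0$ if $b=0$ and $m<0$ if $a=0$. On functions of $s\in\{+,-\}^n$, with Pauli matrices $\mathsf s^x_i$ and $\mathsf s^z_i$, define
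\begin{equation}
A=\kappa\Bigl(m+\tfrac12\sum_i\mathsf s_i^z\Bigr),\qquad
H=\sum_ir_i\mathsf s_i^x+\tfrac12A^2,\qquad
\Omega=\bigotimes_{i}\begin{pmatrix}a\kappa&r_i\\ r_i&b\kappa\end{pmatrix}.
\label{eq:spin}
\end{equation}
Let $\psi$ be the positive eigenvector of $H$, and write $A_s$ for the diagonal entries of $A$. Let $s_t$ be the stationary Markov chain that flips spin $i$ at rate $r_i\psi_{s^i}/\psi_s$, where $s^i$ is the flipped configuration. This is the ground-state process of the transverse-field Curie--Weiss Hamiltonian $-H$. For equal rates, $-H$ is a Lipkin--Meshkov--Glick Hamiltonian \cite{LMG1965}.

\begin{theorem}
\label{thm:spin}
The driver $F_t=A_{s_t}-c$ is regular and dark in the steady state with joint density
\begin{equation}
\rho_s(x)\propto e^{-2V_0(x)}\,u_s(x)\,[\Omega u(x)]_s,\qquad u(x)=e^{xA}\psi .
\label{eq:rho}
\end{equation}
The pair $(X,s)$ carries a nonzero stationary current. If all $r_i$ equal $\kappa\sqrt{ab}$, the driver is perfectly dark.
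\end{theorem}

The proof is in Appendix~\ref{app:spin}. For $n=1$, $m=c=0$, and $a=b$, the driver is symmetric telegraph noise with values $\pm\kappa/2$ and an arbitrary flip rate $r$. The stationary densities and currents are, with a common normalization,
\begin{equation}
\rho_\pm\propto(r+a\kappa e^{\pm\kappa x})\,e^{-2V},\qquad j_\pm\propto\pm\tfrac12\kappa r\,e^{-2V}.
\end{equation}
The entropy production rate of the pair $(X,F)$ is the injected power divided by $D$. In terms of modified Bessel functions, it is
\begin{equation}
\kappa\int(j_+-j_-)\,dx=\frac{\kappa^2}{2}\,\frac{r}{r+a\kappa K_1(4a/\kappa)/K_0(4a/\kappa)}>0 .
\end{equation}
For fast tumbling this approaches the free-particle value $v^2/D$. The entropy production visible in $X$ is nevertheless zero. In physical units the only requirement is that the decay length $1/\kappa$ of the trap equal $D/v$.

The uniqueness argument of Ref.~\cite{KnightPruessner2026} rests on the fact that the cumulant expansion does not terminate for a non-Gaussian driver. That leaves room for cancellation between its terms. In the present example $\kappa$ is proportional to $v$, so the anharmonicity of the trap enters together with the higher cumulants of the driver.

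\section{Perfect Darkness and Classification of the Dark Regime}

\subsection{Perfectly dark drivers}

\begin{theorem}
\label{thm:perfect}
A regular driver is perfectly dark if and only if one of the following holds.
\begin{enumerate}
\item[(i)] The trap is harmonic, and $F$ is an Ornstein--Uhlenbeck process with arbitrary mean and covariance
\begin{equation}
\frac{\gamma^2-\gamma_F^2}{2\gamma_F}\,e^{-\gamma_F|t|},\qquad0<\gamma_F<\gamma .
\label{eq:OU}
\end{equation}
\item[(ii)] The trap is exponential with $a,b>0$, and $F$ has the law of a driver from Theorem~\ref{thm:spin} with $r_1=\dots=r_n=\kappa\sqrt{ab}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:perfect}. Sufficiency of (i) is an elementary pole--zero cancellation, after which $X$ relaxes at the hidden rate $\gamma_F$. As the forcing becomes weak, Eq.~\eqref{eq:OU} requires $\gamma_F\to\gamma$. This is the continuous-time coalescence condition of Ref.~\cite{BiZhangCalhoun2026}. In case (ii) the driver is a birth--death chain with $n+1$ levels, and all $n$ of its relaxation rates are relaxation rates of $X$. In a fixed trap this branch has no weak-coupling limit of the usual kind, since the trap fixes the spacing of the levels.

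\subsection{Standard active particles}

\begin{corollary}
\label{cor:active}
For the three standard drivers, darkness is classified as follows.
\begin{enumerate}
\item An Ornstein--Uhlenbeck driver is dark exactly in harmonic traps.
\item An active Brownian driver $F=v\cos\Theta$, with $\Theta$ a Brownian motion on the circle, is dark in no trap.
\item A symmetric telegraph driver $F=\pm v$ is dark exactly when $V$ is, up to a constant, a positive multiple of $\cosh[v(x-x_0)/D]$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:active}.

\section{Discussion}

Whether an apparently equilibrium record excludes hidden forcing depends first on the trap. Outside two explicit families it does, even when the driver's law is completely unknown. The harmonic trap, which is the default model of most spectral analyses, is one of the exceptions. The other exception can be tested directly: a colloid in a $\cosh$ trap under imposed telegraph noise should lose its arrow of time at the amplitude $v=D\kappa$, and its memory at one particular flip rate.

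The first step of the proof extends to $X\in\R^d$, with products read as scalar products. It shows that a regular dark driver can exist only if some directional derivative of $V$ is entire and grows at most quadratically on $i\R^d$. This excludes, for example, every polynomial potential whose directional derivatives all have degree at least three. A complete classification in several dimensions remains open.

The results concern exact darkness for autonomous additive forcing. They do not give the record length needed for detection when darkness fails. The quartic law of Ref.~\cite{BiZhangCalhoun2026} shows that this length can be large.

\clearpage
\appendix

\section*{Appendix Contents}
\begin{itemize}
\item Appendix A: Overview and Relation to Earlier Work
\item Appendix B: Regular Drivers
\item Appendix C: The Reversal Identity and Analyticity of the Force
\item Appendix D: Algebra of Short Excursions
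\item Appendix E: Proof of the Two-Trap Law
\item Appendix F: Construction of the Dark States
\item Appendix G: Classification of Perfectly Dark Drivers
\item Appendix H: The Active-Particle Corollary
\end{itemize}

\section{Overview and Relation to Earlier Work}

The starting point is the path weight averaged over the driver, as in Refs.~\cite{Dabelow2021,KnightKaveh2026,KnightPruessner2026}. Lemma~\ref{lem:identity} is a finite-time version that keeps the boundary terms. The correspondence between a spin Hamiltonian and a Schr\"odinger operator with a hyperbolic potential, which underlies Theorem~\ref{thm:perfect}(ii), is classical in the theory of quasi-exact solvability \cite{Razavy1980,Turbiner1988,Ulyanov1992}. That a marginal of a Markov process can be Markov through an intertwining is due to Rogers and Pitman \cite{RogersPitman1981}. A drift that is allowed to depend on the noise can be hidden in other ways \cite{Rasonyi2009}. The condition $f'''=\kappa^2f'$ parallels the condition for a nonlinear Klein--Gordon equation to have a B\"acklund transformation \cite{McLaughlinScott1973}, although we do not use that theory.

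The appendices prove:
\begin{itemize}
\item the complete list of traps that admit a regular dark driver;
\item an explicit family of dark drivers in each exponential trap;
\item the complete list of regular perfectly dark drivers.
\end{itemize}
They do not provide:
\begin{itemize}
\item a list of all drivers that are dark but not perfectly dark;
\item results for heavy-tailed drivers, drivers rougher than Brownian motion, or feedback from $X$ to $F$;
\item a lower bound on the rate of observed entropy production.
\end{itemize}

\section{Regular Drivers}
\label{app:regular}

Suppose that $F$ is bounded and adapted to a filtration with $\E[(F_{t+\varepsilon}-F_t)^2\mid\mathcal F_t]\le C\varepsilon$. Then Eq.~\eqref{eq:regular} follows by successive conditioning. This covers the active Brownian driver and bounded functions of Markov chains with bounded rates.

Suppose that $F$ is Gaussian and that $\omega^2$ times its spectral density is bounded. By Plancherel's theorem, the normalized increments $\xi_i$ have covariance matrix at most $C$ times the identity. Hence $\E\prod_i\xi_i^4\le\E(\sum_i\xi_i^2/n)^{2n}\le(5C)^{2n}$, and Cauchy--Schwarz gives Eq.~\eqref{eq:regular}.

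For a Lipschitz function of finitely many independent regular drivers, bound each squared increment by a multiple of the sum of the squared increments of the components. Then expand the product and use independence.

\section{The Reversal Identity and Analyticity of the Force}
\label{app:identity}

In Appendices~\ref{app:identity}--\ref{app:main}, $F$ is regular and dark. Moving a constant from $f$ to $F$ changes neither $X$ nor regularity, so we take $f(0)=0$. Confinement is used only in the last step, for the original potential.

\subsection{Notation}

Put $G_t=F_{1-t}$. For $I=[s,s']\subset[0,1]$ define
\begin{equation}
\Delta_I=F_s-F_{s'},\qquad S_I=\int_IF\,dt,\qquad
\tilde\Delta_I=G_{s'}-G_s,\qquad\tilde S_I=\int_IG\,dt .
\end{equation}
Call a complex random variable $w$ \emph{tame} if $|w|\le C\exp\int|F_s|\,\mathfrak m(ds)$ for some finite positive measure $\mathfrak m$ on $[0,1]$. Sums and products of tame variables are tame. For nonoverlapping intervals, Jensen's inequality and Eq.~\eqref{eq:regular} give
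\begin{equation}
\E\Bigl[|w|\prod_{i=1}^n\frac{\Delta_{I_i}^2}{|I_i|}\Bigr]\le CM^{n+1},
\label{eq:tame}
\end{equation}
where $M$ depends only on the mass of $\mathfrak m$. The same bound holds for $\tilde\Delta$. In particular, $F$ is continuous in $L^2$. A family is uniformly tame if $C$ and the mass of $\mathfrak m$ are bounded; such a family is bounded in every $L^q$.

A \emph{probe} is a triple $p=(g,h,z)$. Here $g,h\in C_c(\R)$ are nonnegative, and $z$ is piecewise $C^1$ on $[0,1]$ with finitely many jumps. We extend $z$ by zero, so $dz$ includes jumps at $0$ and $1$. With $\hat h(\theta)=\int h(\zeta)e^{\zeta\theta}d\zeta$, define the tame weight
\begin{equation}
w_p=g(X_0)\,e^{2V(X_0)-X_0F_0}\,\hat h(F_1)
\exp\Bigl\{\int F\,dz-\int_0^1\bigl[Ff(z)+\tfrac12F^2\bigr]dt\Bigr\}.
\label{eq:weight}
\end{equation}
The reversed probe is $p^*=(h,g,z(1-\cdot))$, and we set $\tilde w_p=w_{p^*}$. The weight $\tilde w_p$ depends on $z$ through the factor $\exp\{-\int G\,dz-\int Gf(z)\,dt\}$. If $z=0$ on $I$, adding $x\mathbf 1_I$ to $z$ multiplies $w_p$ and $\tilde w_p$, respectively, by
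\begin{equation}
e^{x\Delta_I-f(x)S_I}\qquad\text{and}\qquad e^{x\tilde\Delta_I-f(x)\tilde S_I}.
\label{eq:slot}
\end{equation}

For $t\in(0,1)$, let $\mathcal P_t$ be the set of probes with $z=0$ near $t$. Any probe is approximated by probes in $\mathcal P_t$, obtained by setting $z=0$ on a shrinking neighborhood of $t$. The weights converge in every $L^q$, by $L^2$ continuity of $F$ and uniform tameness.

\subsection{The identity}

\begin{lemma}
\label{lem:identity}
$\E w_p=\E\tilde w_p$ for every probe $p$.
\end{lemma}

\begin{proof}
Let $\mathbb M$ be the law of $X$ on $C[0,1]$ multiplied by $\exp\{V(x_0)+V(x_1)+\frac12\int(f^2+f')(x_t)\,dt\}$. This measure is invariant under time reversal. Put $X^0_t=X_0+\int_0^tF+W_t-W_0$. Apply Girsanov's theorem conditionally on $(X_0,F)$, and then It\^o's formula. For bounded $\Gamma$ supported on a bounded set of paths, this gives
\[
\mathbb M(\Gamma)=\E\bigl[e^{2V(X_0)}\,\Gamma(X^0)\,e^{-\int Ff(X^0)dt}\bigr].
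\]
Choose $C^1$ functions $z^j$ that vanish at $0$ and $1$, have uniformly bounded variation, and converge almost everywhere to $z$. For a path $x$, put
\[
y(t)=z^j(t)+x_0(1-jt)_++x_1(1-j+jt)_+,\qquad
\Gamma_\eta(x)=g(x_0)h(x_1)\,e^{\frac12\int\dot y^2}\,\mathbf 1\{\|x-y\|_\infty<\eta\}.
\]

We use two standard facts \cite{Bogachev1998}. For a Brownian bridge $B$ and $k\in H_0^1$, the ratio $\Prob(\|B-k\|_\infty<\eta)/\Prob(\|B\|_\infty<\eta)$ is at most $1$, and it tends to $\exp(-\frac12\int\dot k^2)$ as $\eta\to0$. Given $(X_0,F)$, the endpoint $\zeta=X_1^0$ has density $(2\pi)^{-1/2}\exp\{-\frac12[\int(\dot y-F)]^2\}$. Given also $\zeta$, the path $X^0-y$ equals $B-k$ with $\dot k=\dot y-F-\int(\dot y-F)$. Dominated convergence yields
\[
\lim_{\eta\to0}\frac{\sqrt{2\pi}\;\mathbb M(\Gamma_\eta)}{\Prob(\|B\|_\infty<\eta)}
=\E\int d\zeta\,g(X_0)h(\zeta)\,e^{2V(X_0)}\exp\int\bigl[F\dot y-Ff(y)-\tfrac12F^2\bigr]dt .
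\]
As $j\to\infty$, the measure $\dot y\,dt$ converges weakly, with bounded total variation, to $dz-X_0\delta_0+\zeta\delta_1$. By $L^2$ continuity and uniform tameness, the right side tends to $\E w_p$. Time reversal turns $\Gamma_\eta$ into the corresponding functional for $p^*$, which proves the lemma.
\end{proof}

\subsection{A probe that sees the driver}

Define
\begin{equation}
N_p(t)=\E[w_pF_t]-\E[\tilde w_pG_t],\qquad\text{so that}\qquad N_{p^*}(1-t)=-N_p(t).
\label{eq:N}
\end{equation}

\begin{lemma}
\label{lem:insert}
(a) Let $p$ be a probe and $t_1,\dots,t_k\in(0,1)$. For all sufficiently small real $d_1,\dots,d_k$, there is a probe $p'$ with $w_{p'}=w_p\exp\sum_jd_jF_{t_j}$. Its path agrees with that of $p$ before $\min_jt_j$.

(b) There are $t\in(0,1)$ and $p\in\mathcal P_t$ with $N_p(t)\ne0$.
\end{lemma}

\begin{proof}
(a) Solve $dy=[f(z+y)-f(z)]\,dt+\sum_jd_j\delta_{t_j}$ with $y(0)=0$. The solution exists on $[0,1]$ for small $d_j$. Replace $z$ by $z+y$ and $h$ by $h(\cdot-y(1))$. The shift of $h$ cancels the change in the terminal jump.

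(b) Suppose not. By approximation, $N_p(t)=0$ for all probes and all $t$. Differentiate Lemma~\ref{lem:identity} along $z+\eta k$ with $k\in C_c^\infty(0,1)$:
\[
\int\E[w_pF_t]\,\bigl(\dot k-f'(z)k\bigr)\,dt=\int\E[\tilde w_pG_t]\,\bigl(-\dot k-f'(z)k\bigr)\,dt .
\]
The two expectations agree, so $\int\E[w_pF_t]\,\dot k\,dt=0$. Thus $\E[w_p(F_t-F_s)]=0$ for all $p$ and all $s,t\in(0,1)$. By (a), we may replace $w_p$ by $w_pe^{d(F_t-F_s)}$. Differentiating at $d=0$ gives $\E[w_p(F_t-F_s)^2]=0$. Since $g$ is arbitrary, $F$ is frozen, a contradiction.
\end{proof}

\subsection{Analyticity of the force}

\begin{lemma}
\label{lem:entire}
The force $f$ is entire and satisfies Eq.~\eqref{eq:sigma}, where $\sigma$ is a finite signed measure with all exponential moments.
\end{lemma}

\begin{proof}
Take $(p,t)$ from Lemma~\ref{lem:insert}(b) and $I=[t+\varepsilon,t+2\varepsilon]$. Apply Lemma~\ref{lem:identity} with and without the factors~\eqref{eq:slot}, subtract, and divide by $\varepsilon$. Since $S_I/\varepsilon\to F_t$ and $\Delta_I\to0$ in $L^2$, we obtain for real $x$
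\[
N_p(t)f(x)=\lim_{\varepsilon\to0}\varepsilon^{-1}\bigl\{\E[w_p(e^{x\Delta_I}-1)]-\E[\tilde w_p(e^{x\tilde\Delta_I}-1)]\bigr\}.
\]
Write $e^{x\alpha}-1=x\alpha+\alpha^2k(x,\alpha)$, so that $\partial_x^2k=e^{x\alpha}$. By Eq.~\eqref{eq:tame}, the measures $\varepsilon^{-1}\E[w_p\Delta_I^2;\Delta_I\in d\alpha]$ have uniformly bounded exponential moments of each order. So do their reversed counterparts. Along a subsequence both converge, together with their integrals of $k(x,\cdot)$. The coefficient of $x$ must then converge too. Hence $f(x)=\mathrm{const}\cdot x+\int k(x,\alpha)\,\sigma(d\alpha)$.
\end{proof}

The measure $\sigma$ is determined by $f$, so it does not depend on the probe.

\section{Algebra of Short Excursions}
\label{app:algebra}

\subsection{Jump measures at a single time}

The driver need not have a generator, so we construct a substitute. Fix $t\in(0,1)$, and let $\operatorname{Lim}$ be the limit along a fixed ultrafilter on $(0,1)$ that converges to $0$. Put $I_i=[t+\varepsilon_i,t+2\varepsilon_i]$. For tame $w$, define a complex measure $\pi_n^w$ on $\R^{n+1}$ by
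\begin{equation}
\int\Psi(\theta,\alpha_1,\dots,\alpha_n)\,d\pi_n^w
=\operatorname*{Lim}_{\varepsilon_n}\cdots\operatorname*{Lim}_{\varepsilon_1}
\E\Bigl[w\,\Psi(F_t,\Delta_{I_1},\dots,\Delta_{I_n})\prod_i\frac{\Delta_{I_i}^2}{\varepsilon_i}\Bigr].
\label{eq:palm}
\end{equation}
Because $\varepsilon_1$ goes to zero first, only disjoint intervals in increasing order matter. Equation~\eqref{eq:tame} gives tightness and uniform exponential moments. Thus $\pi_n^w$ exists, has all exponential moments, and satisfies Eq.~\eqref{eq:palm} for continuous $\Psi$ of at most exponential growth. Moreover,
\begin{equation}
\int e^{R|\theta|}\,d|\pi_n^w|\le CM^{n+1},
\label{eq:palmbound}
\end{equation}
with $C$ and $M$ independent of $n$. Define $\tilde\pi_n^w$ in the same way from $G$ and $\tilde\Delta$.

We will use the following \emph{replacement rule}. Consider an expectation that contains a uniformly tame factor and the factor $\prod_{i\in T}\Delta_{I_i}^2/\varepsilon_i$, where $T\subset\{1,\dots,n\}$. Let $s>t$ not be interior to any $I_i$ with $i\in T$. Then $F_s$ may be replaced by
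\begin{equation}
F_t-\sum_{i\in T:\ I_i\subset[t,s]}\Delta_{I_i},
\label{eq:replace}
\end{equation}
with error $O(\sqrt{s-t})$. Indeed, the difference is a sum of at most $n+1$ increments over subintervals of $[t,s]$ that do not overlap these $I_i$. By Eq.~\eqref{eq:tame}, its square has weighted expectation $O(s-t)$, and Cauchy--Schwarz applies. For $G$ the sum in Eq.~\eqref{eq:replace} enters with a plus sign.

\subsection{Forward and backward products}

Let $\Alg$ consist of the sequences $\Psi=(\Psi_n)_{n\ge0}$ of Borel functions $\Psi_n(\theta,\alpha_1,\dots,\alpha_n)$ with the following property. For some $C,R,L$, each $\Psi_n$ vanishes unless all $|\alpha_i|\le L$, and $|\Psi_n|\le C^{n+1}e^{R|\theta|}/n!$. This class is closed under the associative product
\begin{equation}
(\Psi\Phi)_n=\sum_{k=0}^n\Psi_k(\theta,\alpha_1,\dots,\alpha_k)\,
\Phi_{n-k}(\theta-\alpha_1-\dots-\alpha_k,\alpha_{k+1},\dots,\alpha_n).
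\end{equation}
Let $\tilde\Alg$ be the same space, with $\theta+\alpha_1+\dots+\alpha_k$ in the product. By Eq.~\eqref{eq:palmbound}, the functionals
\[
\langle\Psi\rangle_w=\sum_n\int\Psi_n\,d\pi_n^w,\qquad
\langle\Psi\rangle^\sim_w=\sum_n\int\Psi_n\,d\tilde\pi_n^w
\]
converge absolutely. Products inside $\langle\cdot\rangle^\sim$ are always taken in $\tilde\Alg$.

In this appendix and the next, $A$ denotes the degree-zero element $\theta$. For bounded Borel $\varphi$ with compact support, $\nu(\varphi)$ denotes the degree-one element $\varphi(\alpha_1)$. Let $\Der$ multiply $\Psi_n$ by $\alpha_1+\dots+\alpha_n$. It is a derivation, and
\begin{equation}
e^{sA}\Psi e^{-sA}=e^{s\Der}\Psi\quad\text{in }\Alg,\qquad
e^{sA}\Psi e^{-sA}=e^{-s\Der}\Psi\quad\text{in }\tilde\Alg .
\label{eq:sign}
\end{equation}
Finally, put
\[
K(\varphi)=\nu(\varphi)-\sigma(\varphi)A,\qquad\sigma(\varphi)=\int\varphi\,d\sigma .
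\]
In degree $n$, the series for $e^{sK(\varphi)}$ is absolutely dominated by $(|s|\|\varphi\|_\infty)^ne^{|s\sigma(\varphi)|(|\theta|+nL)}/n!$. These exponentials therefore belong to the algebra and may be expanded term by term inside the functionals.

Call two tame variables $w,\tilde w$ \emph{matched at $t$} if
\begin{equation}
\E\Bigl[w\prod_{i=1}^ne^{x_i\Delta_{I_i}-f(x_i)S_{I_i}}\Bigr]
=\E\Bigl[\tilde w\prod_{i=1}^ne^{x_i\tilde\Delta_{I_i}-f(x_i)\tilde S_{I_i}}\Bigr]
\label{eq:matched}
\end{equation}
for all $n\ge0$, all real $x_i$, and all disjoint intervals in some neighborhood of $t$. By Lemma~\ref{lem:identity}, $w_p$ and $\tilde w_p$ are matched at $t$ when $p\in\mathcal P_t$.

\begin{lemma}
\label{lem:words}
If $w,\tilde w$ are matched at $t$, then
\[
\langle K(\varphi_1)\cdots K(\varphi_n)\rangle_w=\langle K(\varphi_1)\cdots K(\varphi_n)\rangle^\sim_{\tilde w}.
\]
The same holds for products of exponentials $e^{s_iK(\varphi_i)}$ with complex $s_i$.
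\end{lemma}

\begin{proof}
Apply $\prod_i\varepsilon_i^{-1}\partial_{x_i}^2$ to Eq.~\eqref{eq:matched}. With indices suppressed, each factor on the left becomes
\[
\varepsilon^{-1}\bigl[\Delta^2-f''(x)S-2f'(x)\Delta S+f'(x)^2S^2\bigr]\,e^{x\Delta-f(x)S}.
\]
Expand the product, and let $T$ be the set of indices at which $\Delta^2$ is chosen. Each $S_{I_i}/\varepsilon_i$ is uniformly tame, so $S_{I_i}$ itself is negligible. For $i\notin T$, the replacement rule makes $\Delta_{I_i}$ negligible and replaces $S_{I_i}/\varepsilon_i$ by $F_t-\sum_{j\in T,\,j<i}\Delta_{I_j}$. The iterated limit of the left side is therefore
\[
\sum_T\int\prod_{i\in T}e^{x_i\alpha_i}\prod_{i\notin T}\Bigl[-f''(x_i)\Bigl(\theta-\sum_{j\in T,\,j<i}\alpha_j\Bigr)\Bigr]\,d\pi^w_{|T|}.
\]
The right side has the same form, with $\tilde\pi^{\tilde w}$ and a plus sign in the inner bracket. By Eq.~\eqref{eq:sigma}, both are Laplace transforms in $(x_1,\dots,x_n)$ of finite measures with all exponential moments. These measures are equal. Integrating $\varphi_1\otimes\dots\otimes\varphi_n$ against them gives the first claim, and summing series gives the second.
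\end{proof}

\subsection{Multiplication on the right}

\begin{lemma}
\label{lem:ideal}
Let $Y$ be a polynomial in $A$ and in elements $\nu(\chi)$ with $\chi\in C_c(\R)$. Suppose that $\langle Y\rangle_{w_p}=0$ for all $p\in\mathcal P_t$. Then $\langle Y\Psi\rangle_{w_p}=0$ for all $p\in\mathcal P_t$ and all $\Psi\in\Alg$.
\end{lemma}

\begin{proof}
Let $I=[t+\varepsilon,t+2\varepsilon]$, and evaluate $\langle Y\rangle$ at the weight $w_p\exp(d_1F_{t+\varepsilon}+d_2F_{t+2\varepsilon})$. The result is entire in $(d_1,d_2)$, because it is a limit of locally uniformly bounded entire functions. For the same reason, derivatives pass through the limit. By Lemma~\ref{lem:insert}(a) it vanishes for small real $d_1,d_2$, hence identically. Thus $\langle Y\rangle$ vanishes at the weights $w_pF_{t+\varepsilon}$ and $w_pe^{x\Delta_I}\Delta_I^2/\varepsilon$.

Now take $\operatorname{Lim}_\varepsilon$. By the replacement rule, the first weight gives $\langle YA\rangle_{w_p}=0$. The second gives $\sum_k\int Y_k\,e^{x\alpha_{k+1}}d\pi_{k+1}^{w_p}=0$ for all $x$. Uniqueness of Laplace transforms then gives $\langle Y\nu(\chi)\rangle_{w_p}=0$.

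By iteration, the claim holds for $\Psi_n=\theta^k\chi_1(\alpha_1)\cdots\chi_n(\alpha_n)$. For fixed $n$, the map $\Psi_n\mapsto\langle Y\Psi_n\rangle_{w_p}$ is integration against a finite measure with all exponential moments. Such a measure is determined by these test functions, so it is zero.
\end{proof}

\subsection{Diagonalization}

Let $\varphi$ be supported in $[\ell,L]\subset(0,\infty)$ with $\sigma(\varphi)=-1$, so that $K(\varphi)=A+\nu(\varphi)$. Define
\begin{equation}
U_n=\prod_{i=1}^n\frac{-\varphi(\alpha_i)}{\alpha_i+\dots+\alpha_n},\qquad
(U^{-1})_n=\prod_{i=1}^n\frac{\varphi(\alpha_i)}{\alpha_1+\dots+\alpha_i}.
\label{eq:U}
\end{equation}
Both are bounded by $(\|\varphi\|_\infty/\ell)^n/n!$. They satisfy $\Der U=-\nu(\varphi)U$ and $\Der U^{-1}=U^{-1}\nu(\varphi)$. Hence $\Der(U^{-1}U)=0$. Since all $\alpha_i$ are positive, $U^{-1}U=1$. The inverse is two-sided because $U_0=1$. From $AU-UA=\Der U$ we get
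\begin{equation}
K(\varphi)=UAU^{-1}.
\label{eq:diag}
\end{equation}
The same holds in $\tilde\Alg$ after replacing $\varphi$ by $-\varphi$ in Eq.~\eqref{eq:U}.

\section{Proof of the Two-Trap Law}
\label{app:main}

The reflection $(X,F)\to(-X,-F)$ reflects the support of $\sigma$. Each statement below about positive exponents therefore also holds for negative ones.

\subsection{At most one positive exponent}

Suppose that $\operatorname{supp}\sigma$ contains two positive points. Choose real $\varphi_1,\varphi_2\in C_c(\R)$ and $0<\ell<\ell'<2\ell$ such that
\[
\sigma(\varphi_1)=\sigma(\varphi_2)=-1,\qquad
\operatorname{supp}\varphi_1\subset[\ell,\ell'],\qquad
\operatorname{supp}\varphi_2\subset(\ell',\infty).
\]
Write $K=K(\varphi_1)=UAU^{-1}$ and $K'=K(\varphi_2)=U'AU'^{-1}$. Fix any $t\in(0,1)$, $p\in\mathcal P_t$, and $s_0\in\mathbb C$. By Lemma~\ref{lem:words}, the entire function
\[
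s\mapsto\langle e^{sK}e^{-sK'}e^{s_0K'}\rangle_{w_p}
\]
can be computed in either algebra. In $\Alg$, Eq.~\eqref{eq:sign} gives
\[
e^{sK}e^{-sK'}=U\,\bigl[e^{s\Der}(U^{-1}U')\bigr]\,U'^{-1}.
\]
All jumps in the bracket are positive, so the function is bounded for $\operatorname{Re}s\le0$. In $\tilde\Alg$ the bracket contains $e^{-s\Der}$, so the function is bounded for $\operatorname{Re}s\ge0$. By Liouville's theorem it is constant.

Comparing $s=0$ with $s=s_0$, and expanding in $s_0$, gives $\langle K^k-K'^k\rangle_{w_p}=0$ for every $k$ and every $p\in\mathcal P_t$. Lemma~\ref{lem:ideal} then gives $\langle(e^{sK}-e^{sK'})e^{-sA}\Psi\rangle_{w_p}=0$ for all $\Psi\in\Alg$. That is,
\[
\bigl\langle U\,[e^{s\Der}U^{-1}]\,\Psi\bigr\rangle_{w_p}
=\bigl\langle U'\,[e^{s\Der}U'^{-1}]\,\Psi\bigr\rangle_{w_p}.
\]
For imaginary $s$, each side is the Fourier transform of a finite measure in the total jump of the bracketed factor. Restrict these equal measures to $[\ell,\ell']$. On the right nothing survives. On the left only the degree-one term of $U^{-1}$ survives. Hence
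\[
\bigl\langle U\,\nu(\chi_0\varphi_1/\alpha)\,\Psi\bigr\rangle_{w_p}=0
\]
for all bounded Borel $\chi_0$ and all $\Psi$. For each $n\ge1$, the measure $\Phi_n\mapsto\langle U\Phi_n\rangle_{w_p}$ therefore vanishes on the set $\{\varphi_1(\alpha_1)\ne0\}$.

Let $\chi\ge0$ be the positive or negative part of $\varphi_1$, chosen so that $\sigma(\chi)\ne0$. Every component of $\Phi=U^{-1}\nu(\chi)$ is carried by that set. So $\langle\nu(\chi)\rangle_{w_p}=\langle U\Phi\rangle_{w_p}=0$. Lemma~\ref{lem:words} for the single factor $K(\chi)$ now reads
\[
\sigma(\chi)N_p(t)=-\langle\nu(\chi)\rangle^\sim_{\tilde w_p}\le0 .
\]
This holds for all $t$ and all $p\in\mathcal P_t$. By the antisymmetry~\eqref{eq:N}, all these $N_p(t)$ vanish, which contradicts Lemma~\ref{lem:insert}(b).

Thus $\sigma$ consists of at most three atoms: one positive, one negative, and one at zero.

\subsection{An exponent forces an imaginary period}

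Let $\kappa>0$ be an atom of $\sigma$, and put $\tau=2\pi i/\kappa$. We show that $f(x+\tau)=f(x)$.

\emph{Step 1: phases of the driver can be inserted.} We claim that for all probes, all times $t_j\in(0,1)$, and all integers $k_j$,
\begin{equation}
\E\Bigl[w_p\prod_{j=1}^ne^{k_j\tau F_{t_j}}\Bigr]=\E\Bigl[\tilde w_p\prod_{j=1}^ne^{k_j\tau G_{t_j}}\Bigr].
\label{eq:phase}
\end{equation}
Take $\varphi=-\mathbf 1_{\{\kappa\}}/\sigma(\{\kappa\})$. All jumps in $U$ then equal $\kappa$. By Eqs.~\eqref{eq:sign} and \eqref{eq:diag}, $e^{k\tau K(\varphi)}=e^{k\tau A}$ in both algebras. Lemma~\ref{lem:words} gives $\E[we^{k\tau F_t}]=\E[\tilde we^{k\tau G_t}]$ for every pair matched at $t$.

Now use induction on $n$. If $p\in\mathcal P_{t_n}$, the induction hypothesis shows that the two weights carrying the first $n-1$ phases are matched at $t_n$. This proves Eq.~\eqref{eq:phase} for such $p$, and approximation extends it to all probes.

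\emph{Step 2: the other atoms.} Fix $(p,t)$ from Lemma~\ref{lem:insert}(b) and write $N=N_p(t)\ne0$. Let $\pi$ and $\tilde\pi$ be the $\alpha$-marginals of $\pi_1^{w_p}$ and $\tilde\pi_1^{\tilde w_p}$. Insert opposite phases at the two ends of $I=[t+\varepsilon,t+2\varepsilon]$:
\begin{equation}
\E\bigl[w_p\,e^{(x+k\tau)\Delta_I-f(x)S_I}\bigr]=\E\bigl[\tilde w_p\,e^{(x-k\tau)\tilde\Delta_I-f(x)\tilde S_I}\bigr].
\label{eq:shift}
\end{equation}
Applying $\operatorname{Lim}\varepsilon^{-1}\partial_x^2$, as in Lemma~\ref{lem:words}, gives
\begin{equation}
e^{k\tau\alpha}\pi(d\alpha)-e^{-k\tau\alpha}\tilde\pi(d\alpha)=N\sigma(d\alpha),\qquad k\in\Z .
\label{eq:atoms}
\end{equation}
Ces\`aro averaging over $k$ shows that every atom of $\sigma$ lies in $\kappa\Z$.

Next, the real part of Eq.~\eqref{eq:shift} at $x=0$, together with $\E w_p=\E\tilde w_p$, gives
\[
\E\bigl[w_p(1-\cos k|\tau|\Delta_I)\bigr]=\E\bigl[\tilde w_p(1-\cos k|\tau|\tilde\Delta_I)\bigr].
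\]
So $\pi$ and $\tilde\pi$ assign the same integral to $(1-\cos k|\tau|\alpha)/(k\alpha)^2$. As $k\to\infty$, this function converges boundedly to $\frac12|\tau|^2\mathbf 1_{\{0\}}$. Hence $\pi(\{0\})=\tilde\pi(\{0\})$, and $\sigma(\{0\})=0$.

It follows that $f$ is the sum of a $\tau$-periodic function and a linear term $\beta x$ with real $\beta$.

\emph{Step 3: the linear term.} Suppose that $\beta\ne0$. In Eq.~\eqref{eq:phase}, replace $z$ by $z+\sum_ix_i\mathbf 1_{J_i}$ for arbitrary intervals $J_i\subset(0,1)$. Both sides are entire in the $x_i$, so we may take $x_i\in\tau\Z$. Consider the countable families of unimodular variables
\[
\Xi=\bigl(e^{\tau F_s},\,e^{\tau(\Delta_J-\beta S_J)}\bigr)_{s,J},\qquad
\tilde\Xi=\bigl(e^{\tau G_s},\,e^{\tau(\tilde\Delta_J-\beta\tilde S_J)}\bigr)_{s,J},
\]
indexed by rational times and intervals. For every probe $p'$, their mixed moments under $w_{p'}\Prob$ and $\tilde w_{p'}\Prob$ agree. So their laws under these measures agree.

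The family $\Xi$ determines $e^{\beta\tau S_J}$ for all rational $J$. By continuity in the endpoints it determines all $S_J$, and hence each $F_s$ almost surely. In the same way $\tilde\Xi$ determines $G$. We may therefore regard $\Delta_I,S_I,\tilde\Delta_I,\tilde S_I$ as Borel functions on one torus, which carries the common law $\Lambda$ associated with $p$.

Let $p'$ be $p$ with $x\mathbf 1_I$ added to its path. The two laws for $p'$ have the densities~\eqref{eq:slot} with respect to $\Lambda$. These laws are equal, so for each real $x$
\[
x(\Delta_I-\tilde\Delta_I)=f(x)(S_I-\tilde S_I)\qquad\Lambda\text{-almost everywhere}.
\]
Since $f$ is not linear, $S_I=\tilde S_I$ almost everywhere on the torus. Thus $\E[w_pS_I]=\E[\tilde w_p\tilde S_I]$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $N=0$, a contradiction. So $\beta=0$ and $f$ is $\tau$-periodic.

\subsection{Conclusion}

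If $\sigma$ has no nonzero atom, $V$ is a polynomial of degree at most three. Confinement then gives Eq.~\eqref{eq:harmonic}.

Otherwise, periodicity shows that $f$ is a constant plus one or two exponentials. If there are two, their exponents have opposite signs and each is an integer multiple of the other. They are therefore $\pm\kappa$. Confinement gives $a,b\ge0$ in Eq.~\eqref{eq:exponential}.

In this case take $z=0$, any $I\subset(0,1)$, $k=1$, and $x=\tau$ in Eq.~\eqref{eq:shift}. That equation follows from Eq.~\eqref{eq:phase} for all such probes and intervals, and it is entire in $x$. Since $f(\tau)=0$, we get $\E[w_pe^{2\tau\Delta_I}]=\E\tilde w_p=\E w_p$. As $w_p\ge0$ and $g$ is arbitrary, $\Delta_I\in(\kappa/2)\Z$ almost surely. Stationarity extends this to all increments. This proves necessity and the last assertion of Theorem~\ref{thm:main}.\hfill$\square$

\section{Construction of the Dark States}
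\label{app:spin}

We prove Theorem~\ref{thm:spin}. Here $A$ is the matrix in Eq.~\eqref{eq:spin}. Regularity follows from Appendix~\ref{app:regular}. Put $f_0=-V_0'$, so that the total drift is $f_0(X)+A_s$. Let $E$ be the eigenvalue of $\psi$.

\subsection{A common symmetrizer}

Define
\[
J(x)=e^{xA}\Bigl(\sum_ir_i\mathsf s_i^x\Bigr)e^{-xA}-f_0(x)A .
\]
Up to a scalar, $J(x)$ is the sum over $i$ of the one-spin matrices
\[
e^{\kappa x}\begin{pmatrix}a\kappa/2&r_i\\0&-a\kappa/2\end{pmatrix}
+e^{-\kappa x}\begin{pmatrix}-b\kappa/2&0\\ r_i&b\kappa/2\end{pmatrix}.
\]
Multiplying either matrix on the left by the $i$th factor of $\Omega$ gives a symmetric matrix. The off-diagonal entries are $a\kappa r_i/2$ and $b\kappa r_i/2$, respectively. Together with $H\psi=E\psi$, this gives
\begin{equation}
\Omega J(x)=J(x)^\tr\Omega,\qquad
\bigl[J(x)+f_0(x)A+\tfrac12A^2-E\bigr]u(x)=0 .
\label{eq:sym}
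\end{equation}

\subsection{Stationarity}

The function $\rho$ in Eq.~\eqref{eq:rho} is positive. It is integrable when $a,b>0$. If $b=0$, then $\Omega_{ss'}\ne0$ implies $A_s+A_{s'}\ge2\kappa m>0$, so $\rho$ is again integrable. The case $a=0$ is symmetric.

Omitting the normalization, the current in state $s$ and its derivative are
\begin{align*}
j_s&=(f_0+A_s)\rho_s-\tfrac12\rho_s'=\tfrac12e^{-2V_0}u_s\bigl([A,\Omega]u\bigr)_s,\\
j_s'&=e^{-2V_0}u_s\bigl(f_0[A,\Omega]u+\tfrac12[A^2,\Omega]u\bigr)_s .
\end{align*}
The generator of the chain is $Q=\operatorname{diag}(\psi)^{-1}(H-E)\operatorname{diag}(\psi)$. By Eq.~\eqref{eq:sym},
\[
(Q^\tr\rho)_s=e^{-2V_0}u_s\bigl[(J^\tr+f_0A+\tfrac12A^2-E)\Omega u\bigr]_s=j_s' .
\]
This is the stationary Fokker--Planck equation. The drift is locally Lipschitz and $f_0$ is decreasing, so the martingale problem is well posed. For such a problem, a probability measure that annihilates the generator on compactly supported test functions is invariant \cite{EthierKurtz1986}. Thus $\rho$ is a steady state.

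In the configuration with all spins up, every term of $([A,\Omega]u)_s$ is nonnegative and at least one is positive. So the current does not vanish.

\subsection{Reversibility}

For a path $x$ on $[0,T]$, let $\Pi[x]$ be the value at time $T$ of the solution of $\dot\Pi=\Pi J(x_t)$ with $\Pi(0)=1$. Given the spins, the Girsanov density is $\exp\{\int(f_0+A_{s_t})\,dx-\frac12\int(f_0+A_{s_t})^2dt\}$. Integration by parts turns $\int A_{s_t}dx$ into boundary terms and a term $x_t(A_s-A_{s'})$ for each jump $s\to s'$. Now average over the chain with the Feynman--Kac formula. With respect to Wiener measure started from Lebesgue measure, $X$ has density proportional to
\begin{equation}
\exp\Bigl\{-V_0(x_0)-V_0(x_T)-\tfrac12\int(f_0^2+f_0')\,dt-ET\Bigr\}\;u(x_0)^\tr\,\Omega\,\Pi[x]\,u(x_T).
\label{eq:path}
\end{equation}
By Eq.~\eqref{eq:sym}, $\Pi[x]^\tr\Omega=\Omega\,\Pi[x(T-\cdot)]$. Transposing the last factor shows that Eq.~\eqref{eq:path} is invariant under time reversal.

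\subsection{Perfect darkness and coalescence}

If all $r_i=\kappa\sqrt{ab}$, then $\Omega=qq^\tr$ with $q=\bigotimes_i(\sqrt{a\kappa},\sqrt{b\kappa})^\tr$. Put $Z(x)=q^\tr u(x)>0$. The first identity in Eq.~\eqref{eq:sym} shows that $q^\tr$ is a left eigenvector of every $J(x)$. The second shows that its eigenvalue is $E-(\frac12Z''+f_0Z')/Z$. Equation~\eqref{eq:path} is then the path density of the stationary diffusion with $V_{\rm eff}=V_0-\log Z$. This completes the proof of Theorem~\ref{thm:spin}.\hfill$\square$

The same computation shows that, given the observed path up to time $T$, the spin configuration $s_T$ has law $q_su_s(X_T)/Z(X_T)$. By permutation symmetry, $F$ is a birth--death chain. Let $\phi$ be one of its eigenfunctions, with relaxation rate $\omega$, and put $\bar\phi(x)=\E[\phi(F_0)\mid X_0=x]$. Then $\bar\phi\not\equiv0$, because distinct exponentials are linearly independent, and
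\[
\E[\bar\phi(X_T)\mid X_0]=\E[\phi(F_T)\mid X_0]=e^{-\omega T}\bar\phi(X_0).
\]
So $\omega$ is also a relaxation rate of $X$.

\section{Classification of Perfectly Dark Drivers}
\label{app:perfect}

We prove Theorem~\ref{thm:perfect}. Sufficiency of (ii) was just shown. In case (i), $X$ is Gaussian with spectrum
\[
\frac{1}{\gamma^2+\omega^2}\Bigl[1+\frac{\gamma^2-\gamma_F^2}{\gamma_F^2+\omega^2}\Bigr]=\frac1{\gamma_F^2+\omega^2},
\]
so it is an Ornstein--Uhlenbeck process.

For necessity it suffices to identify the law of $X$. Indeed, $X_t-X_0-\int_0^tf(X)$ equals $\int_0^tF$ plus an independent Brownian motion. Dividing characteristic functionals then recovers the law of $F$. By Theorem~\ref{thm:main}, after moving a constant into $F$ and reflecting if necessary, we may assume that $f=-\gamma x$, or that $f=f_0$ with $a>0$.

\subsection{A positivity constraint}

Write $V_{\rm eff}=V-\log Z$ and
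\begin{equation}
\Uloc=\bigl(\tfrac12Z''+fZ'\bigr)/Z .
\label{eq:Uloc}
\end{equation}
The stationary density is proportional to $Z^2e^{-2V}$. Hence the measure $\mathbb M$ of Lemma~\ref{lem:identity} has density proportional to $Z(x_0)Z(x_1)e^{-\int\Uloc(x)dt}$ with respect to Wiener measure started from Lebesgue measure. The limits in that proof, which do not use $f(0)=0$, give
\[
\E w_p=\mathrm{const}\cdot\Bigl(\int gZ\Bigr)\Bigl(\int hZ\Bigr)e^{-\int\Uloc(z)dt}.
\]
Take $z=x\mathbf 1_I$ with $I=[1-\varepsilon,1]$. Since $h$ is arbitrary, for all real $x$ and $\zeta$,
\begin{equation}
\E\bigl[w\,e^{\zeta F_1}e^{x\Delta_I-[f(x)-f(0)]S_I}\bigr]=Z(\zeta)\,e^{-\varepsilon[\Uloc(x)-\Uloc(0)]}.
\label{eq:markov}
\end{equation}
Here $w$ is tame, does not depend on $x,\zeta,\varepsilon$, and is positive exactly when $g(X_0)>0$.

At $x=0$ this gives $Z(\zeta)=\int e^{\zeta\theta}\mu(d\theta)$, where $\mu$ is the law of $F_1$ under $w\Prob$. Thus $Z$ and $\Uloc$ are real analytic. The measure $\mu$ does not depend on $g$, so its support is the support $\Sigma$ of the law of $F_0$. This set has at least two points. From $Z''/Z\ge(Z'/Z)^2$ we also get
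\begin{equation}
-\Uloc\le\tfrac12f^2 .
\label{eq:growth}
\end{equation}

Apply $\operatorname{Lim}\varepsilon^{-1}\partial_x^2$ to Eq.~\eqref{eq:markov}. Let $\pi\ge0$ be the limit of the joint law of $(\Delta_I,F_1)$ under $w\varepsilon^{-1}\Delta_I^2\,\Prob$. Then
\[
\int e^{x\alpha+\zeta\theta}\,\pi(d\alpha,d\theta)=f''(x)Z'(\zeta)-\Uloc''(x)Z(\zeta).
\]
So $\Uloc''$ is the Laplace transform of a finite signed measure $\upsilon$, and
\begin{equation}
\pi(d\alpha,d\theta)=[\theta\,\sigma(d\alpha)-\upsilon(d\alpha)]\,\mu(d\theta)\ge0,\qquad
\operatorname{supp}\pi\subset\{(\alpha,\theta):\theta\in\Sigma,\ \theta+\alpha\in\Sigma\}.
\label{eq:positive}
\end{equation}

\subsection{Harmonic trap}

Here $\sigma=0$, so $-\upsilon\ge0$. Any mass away from zero would make $-\Uloc$ grow exponentially, contrary to Eq.~\eqref{eq:growth}. Thus $\Uloc$ is a polynomial of degree at most two.

The positive square-integrable function $\phi=Ze^{-V}$ solves $\phi''=(2\Uloc+f^2+f')\phi$. A polynomial coefficient of degree at most two allows such a solution only if it is a confining parabola, and $\phi$ is then the Gaussian ground state. So $X$ is an Ornstein--Uhlenbeck process with some rate $\gamma_F>0$. Finally, $\gamma-\gamma_F=(\log Z)''>0$, because $\mu$ is not a point mass. This is case (i).

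\subsection{Exponential trap}

Here $\sigma=\kappa^2(b\delta_{-\kappa}-a\delta_\kappa)$. Define $\theta_+$ by $\upsilon(\{\kappa\})=-a\kappa^2\theta_+$. The part of $\pi$ at $\alpha=\kappa$ is $a\kappa^2(\theta_+-\theta)\mu(d\theta)$. By Eq.~\eqref{eq:positive}, $\Sigma\subset(-\infty,\theta_+]$, and $\theta+\kappa\in\Sigma$ whenever $\theta\in\Sigma\setminus\{\theta_+\}$. Hence
\[
\Sigma=\{\theta_+,\ \theta_+-\kappa,\ \theta_+-2\kappa,\dots\}
\]
is a finite or infinite progression. If $b>0$, the same argument at $\alpha=-\kappa$ shows that it ends at the point $\theta_-$ defined by $\upsilon(\{-\kappa\})=b\kappa^2\theta_-$.

Now $\Delta_I\in\kappa\Z$, so
\[
\operatorname{Lim}\varepsilon^{-1}\E[w(e^{x\Delta_I}-1)]=\int_{\alpha\ne0}\alpha^{-2}(e^{x\alpha}-1)\,d\pi .
\]
The first-order term of Eq.~\eqref{eq:markov} at $\zeta=0$ therefore gives
\[
\Uloc(x)=e_0+\sum_{\alpha\in\kappa\Z\setminus\{0\}}\alpha^{-2}\upsilon(\{\alpha\})\,e^{\alpha x}
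\]
for some constant $e_0$.

Suppose that $\alpha$ is an atom of $\upsilon$ but not of $\sigma$. By Eq.~\eqref{eq:positive}, $\upsilon(\{\alpha\})<0$ and $\Sigma+\alpha\subset\Sigma$. This is impossible if $\alpha>0$ or if $b>0$. If $\alpha<0$ and $b=0$, it contradicts Eq.~\eqref{eq:growth} as $x\to-\infty$. Thus
\[
\Uloc(x)=e_0-a\theta_+e^{\kappa x}+b\theta_-e^{-\kappa x},
\]
where the last term is absent if $b=0$. With $\mu_\theta=\mu(\{\theta\})$, Eq.~\eqref{eq:Uloc} becomes
\begin{equation}
\tfrac12\theta^2\mu_\theta+a(\theta_+-\theta+\kappa)\,\mu_{\theta-\kappa}+b(\theta+\kappa-\theta_-)\,\mu_{\theta+\kappa}=e_0\mu_\theta,\qquad\theta\in\Sigma .
\label{eq:perron}
\end{equation}

If $b=0$, then $\frac12\theta^2\le e_0$ on $\Sigma$. So $\Sigma$ is finite, and equality holds exactly at its lowest point $\theta_{\min}$. This gives $\theta_{\min}^2>\theta_+^2$, hence $\theta_{\min}<0$. But then $Z^2e^{-2V_0}$ is not integrable at $-\infty$, a contradiction.

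So $b>0$, and Eq.~\eqref{eq:perron} makes $\mu$ a positive eigenvector of a finite irreducible nonnegative matrix. By the Perron--Frobenius theorem, the trap and $\theta_\pm$ determine $Z$ up to a constant. They therefore determine the law of $X$. The perfectly dark driver of Theorem~\ref{thm:spin} with $n=(\theta_+-\theta_-)/\kappa$ and $m=(\theta_++\theta_-)/(2\kappa)$ has the same endpoints, so it produces the same law. This is case (ii).\hfill$\square$

\section{The Active-Particle Corollary}
\label{app:active}

By Theorem~\ref{thm:main}, only two families of traps need to be checked.

\subsection{Harmonic traps}

An Ornstein--Uhlenbeck driver is dark because $X$ is Gaussian. For the other two drivers, $X$ is the sum of $Y_t=\int_{-\infty}^te^{-\gamma(t-s)}F_s\,ds$ and an independent reversible Gaussian process. If $X$ were reversible, dividing characteristic functionals would show that $Y$ is reversible. Then $F_0=\gamma Y_0+\dot Y_0$ would have the same law as $\gamma Y_0-\dot Y_0=2\gamma Y_0-F_0$, where the derivative is taken in $L^2$. The first variable is at most $v$. The second exceeds $v$ with positive probability, since $F$ can stay near $v$ for a long time and then move quickly to near $-v$. So neither driver is dark.

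\subsection{Exponential traps}

The lattice condition in Theorem~\ref{thm:main} excludes the Ornstein--Uhlenbeck and active Brownian drivers. For the telegraph driver, Eq.~\eqref{eq:atoms} at $k=0$ shows that $\sigma$ is supported on $\{\pm2v\}$. Hence $\kappa=2v=v/D$.

It remains to show that $c=0$. Put $J_c(x)=J(x)-cA$, where $A=v\,\mathsf s^z$. Apply Lemma~\ref{lem:identity} to step paths on windows of arbitrary length, and evaluate both sides by the Feynman--Kac formula. Differentiating in the durations of the steps at zero gives
\[
l^\tr J_c(x_1)\cdots J_c(x_k)\,y=l'^{\,\tr}J_c(x_k)\cdots J_c(x_1)\,y'
\]
for fixed nonzero vectors $l,y,l',y'$ and all $x_1,\dots,x_k$.

If $c\ne0$, the matrices $J_c(x)$ span all traceless $2\times2$ matrices. The identity then holds for all words in traceless matrices. Let $\mathsf s^+$ be the raising matrix, and insert $\mathsf s^z\mathsf s^+-\mathsf s^+\mathsf s^z-2\mathsf s^+=0$ between two arbitrary words. In reversed order this expression equals $-4\mathsf s^+$. Since words span all $2\times2$ matrices, we obtain $l'^{\,\tr}P\,\mathsf s^+P'y'=0$ for all $P$ and $P'$, which is impossible.

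Thus $c=0$, and confinement gives $a,b>0$. The trap is therefore a translated hyperbolic cosine. The converse is Theorem~\ref{thm:spin} with $n=1$ and $m=0$. This proves Corollary~\ref{cor:active}.\hfill$\square$

\end{document}
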